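\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{{\rm D}}
\newcommand{\CII}{{\rm C}^{1,1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Walrasian Equilibria of Localized Economies\\ and Spherical Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exchange economy is localized by confining each consumer to a small ball around her endowment. This paper asks whether such an economy has an equilibrium without transfers of wealth, when utilities are $\CII$ and preferences need not be convex. The commodity space is uniformly convex, with a modulus of quadratic growth. Under first-order conditions, the answer is positive if the radii may be chosen. If they are prescribed, convexity is needed only for certain pivotal consumers. In a Hilbert space, with distinct, noncoplanar and pairwise acute normalized marginal utilities, the result is sharp. There is at most one equilibrium, its price tends to the weighted spherical median of the marginal utilities, and existence for all utilities with the given derivatives holds exactly when the median is none of the data points. Finally, in dimension at least three, uniqueness of the equilibrium price for three linear consumers characterizes Hilbert spaces among the commodity spaces considered.
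\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):}
Primary: 91B50; Secondary: 46B20, 46C15, 90B85, 90C29.

\medskip
\noindent{\bf Key words:} local programming; modulus of convexity; localized economy; nonconvex preferences; Walrasian equilibrium; spherical median; characterization of Hilbert spaces.


\section{Introduction}

Local programming originates in B.T. Polyak's discovery that a regular $\CII$ mapping between Hilbert spaces sends small balls to convex sets \cite{Poly01}. This fact extends to uniformly convex spaces whose modulus grows quadratically \cite{BBPP12,Uder13a}, and to sets other than balls \cite{Uder17}. A. Uderzo applied it to welfare economics in \cite{Uder13}. He showed that an exchange economy with nonconvex preferences has Pareto optimal allocations once it is restricted to a small ball around a regular allocation. Under further assumptions, he supported them as equilibria of a localized economy, whose consumption sets are balls.

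In that construction, the wealth of each consumer and the radius of her ball are both assigned after the optimal allocation has been found. It is natural to ask what happens when they are not. \emph{If every consumer keeps her own endowment, and may trade within a small ball of given radius, does the market clear, and at which price?}

The present paper answers in four steps. First, the Pareto optimum in \cite{Uder13} can be selected so that no transfer is needed (Theorem \ref{thm:free}). Second, when the radii are prescribed as well, and satiation is excluded, the only obstacle is the nonconvexity of a \emph{pivotal} consumer, namely one whose marginal utility is an equilibrium price of the linearized economy (Theorem \ref{thm:fixed}). Third, in a Hilbert space the limit price solves a Fermat--Weber problem on the unit sphere. This yields uniqueness, and a necessary and sufficient condition for existence to be guaranteed by first-order data (Theorem \ref{thm:median}). Fourth, the underlying uniqueness property fails in every non-Hilbertian space of the class, in dimension at least three (Theorem \ref{thm:char}).

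Without convexity of preferences, the classical existence theorems require a continuum of consumers \cite{Auma66} or give approximate equilibria \cite{Star69}. The equilibria found here are exact, with finitely many consumers. Small Walrasian trades have been studied in the theory of exchange processes \cite{ChCo90,Bott94}. The closest work in that direction is due to Bonnisseau and Nguenamadji \cite{BoNg10,BoNg13}, who study uniqueness and iteration of local equilibria with convex preferences, finitely many goods and a different restriction on trades. The spherical median is a classical object of location theory \cite{AKL79,DrWe78}. Sums of normalized gradients are known to lead to Euclidean medians in voting models \cite{ChDu18,GKGMM19}, and the Fermat--Weber problem has been used in other ways to characterize inner product spaces \cite{Duri94}. The role of the spherical median as a market price, and the four theorems above, appear to be new.

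Section \ref{sec:2} collects the geometric tools. Section \ref{sec:3} describes the model and proves the two existence theorems. Section \ref{sec:4} deals with medians and with uniqueness.


\section{Mathematical preliminaries}\label{sec:2}

In all that follows, $\X$ is a real Banach space of dimension at least $2$, with closed unit ball $\B$. Its modulus of convexity is assumed to satisfy the \emph{quadratic growth condition}: for some $\kappa>0$,
\begin{equation}\label{eq:growth}
 \left\|\tfrac{x+y}{2}\right\|\le 1-\kappa\|x-y\|^2,\qquad\forall x,y\in\B .
\end{equation}
Hilbert spaces and the spaces $L^q$, $1<q\le2$, are examples. Such a space is reflexive, and a net in $r\B$ that converges weakly to a point of norm $r$ converges in norm. Moreover (see \cite{BCL94}), there is $c>0$ such that
\begin{equation}\label{eq:square}
 \left\|\tfrac{x+y}{2}\right\|^2\le\tfrac12\left(\|x\|^2+\|y\|^2\right)-c\|x-y\|^2,
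 \qquad\forall x,y\in\X .
\end{equation}
By summation, (\ref{eq:square}) also holds in $\X^n$ with the norm $\|z\|_2=(\sum_i\|z_i\|^2)^{1/2}$.

For $f\in\X^*\setminus\{0\}$, let $b(f)$ be the unique unit vector with $\ip{f}{b(f)}=\|f\|$, and put $b(0)=0$. If $\|f\|=1$ and $y\in\B$, then (\ref{eq:growth}) gives $\ip{f}{b(f)-y}\ge2\kappa\|b(f)-y\|^2$. Adding two such inequalities, one obtains
$$
 \|b(f)-b(f')\|\le\|f-f'\|/(4\kappa)\qquad\text{whenever }\|f\|=\|f'\|=1.
$$
Thus on $\X^*\setminus\{0\}$ the mapping $b$ is locally Lipschitz, and it is the derivative of the dual norm.

\begin{remark}\label{rem:demand}
Let $f,p\in\X^*$ be linearly independent. Some $\lambda\in\R$ satisfies $\ip{p}{b(f-\lambda p)}=0$, as is seen by minimizing $\|f-\lambda p\|$. For any such $\lambda$, the unit vector
$$
 \zeta(f,p)=b(f-\lambda p)
$$
is the unique maximizer of $f$ on $\B\cap\ker p$, and the maximum equals $\rho(f,p):=\dist(f,\R p)$.

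On the set $\{y\in\B:\ip py\le0\}$, a maximizer of $f$ with $\ip py<0$ is a local maximizer on $\B$, and so equals $b(f)$. Hence the maximizer on this set is $\zeta(f,p)$ if $\ip{p}{b(f)}\ge0$, and $b(f)$ otherwise.
\end{remark}

\begin{remark}\label{rem:concave}
Let $v$ have a $\Lambda$-Lipschitz derivative on a ball of $\X$ or of $\X^n$. Then $v(\frac{x+y}2)\ge\frac12(v(x)+v(y))-\frac\Lambda8\|x-y\|^2$. By (\ref{eq:square}), the function $w=v-\frac{\Lambda}{4c}\|\cdot\|^2$ satisfies
$$
 w\left(\tfrac{x+y}2\right)\ge\tfrac12\left(w(x)+w(y)\right)+\tfrac\Lambda8\|x-y\|^2 .
$$
In particular, it is strictly concave when $\Lambda>0$. Quadratic corrections of this kind are familiar in global optimization \cite{MaFl94}. What matters here is that the correction is constant on spheres.
\end{remark}

\begin{definition}
A function $w:r\B\to\R$ is \emph{admissible} if it is continuous and quasi-concave, has exactly one local maximizer on $r\B$, and this point has norm $r$.
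\end{definition}

A continuous quasi-concave function on $r\B$ is weakly upper semicontinuous, so it attains its maximum. The local maximizer of an admissible function is therefore global.

\begin{example}\label{ex:adm}
Let $g\in\X^*$ have norm $1$, and let $w-g$ be Lipschitz on $r\B$ with constant less than $1$. Then $w$ increases in the direction $b(g)$, so it has no interior local maximizer. It follows that $w$ is admissible if $w=g$ or if $w$ is strictly concave.

The same is true if $w$ is quasi-concave on $r\B$ and ${\rm C}^1$ around it. Indeed, at a local maximizer $z$ one has $\D w(z)\ne0$ and $z=rb(\D w(z))$. So $\ip{\D w(z)}{y-z}<0$ for all other $y\in r\B$, and quasi-concavity forces $w(y)<w(z)$.
\end{example}


\section{Equilibria without transfers}\label{sec:3}

\subsection{The economic model and its assumptions}

The consumers are indexed by $I=\{1,\dots,n\}$, with $n\ge2$. Consumer $i$ has an endowment $e_i\in\X$ and a utility function $u_i$. The standing assumptions are the following.

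\begin{itemize}
\item[$({\bf A}_1)$] The commodity space $\X$ satisfies (\ref{eq:growth}).

\item[$({\bf A}_2)$] Each $u_i$ is $\CII$ near $e_i$, that is, it has a Lipschitz continuous Fr\'echet derivative there, and $g_i:=\D u_i(e_i)\neq0$. Since positive factors do not alter preferences, $g_i$ is normalized so that $\|g_i\|=1$.

\item[$({\bf A}_3)$] The net demand constraint $\Theta\subseteq\X$ is a closed convex cone. An allocation $(x_i)$ is \emph{feasible} if $\sum_i(x_i-e_i)\in\Theta$. Prices range over the polar cone $P=\{p\in\X^*:\ip p\theta\le0\ \ \forall\theta\in\Theta\}$.
\end{itemize}

Given small radii $\eta_i\ge0$, the \emph{localized economy} $\E(\eta)$ has consumption sets $e_i+\eta_i\B$.

\begin{definition}
A \emph{Walrasian equilibrium} of $\E(\eta)$ consists of a price $p\in P\setminus\{0\}$ and a feasible allocation $(x_i)$ such that $\ip{p}{\sum_i(x_i-e_i)}=0$, and each $x_i$ maximizes $u_i$ on
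$$
 \{x\in e_i+\eta_i\B:\ \ip px\le\ip p{e_i}\}.
$$
\end{definition}

This is the equilibrium of \cite{Uder13}, with the added requirement that consumer $i$'s share of the aggregate endowment be $e_i$.

It is convenient to write $x_i=e_i+\epsilon z_i$, to describe allocations by the \emph{trade} $z=(z_i)$, and to use the utilities
$$
 v_i(y)=v_i^\epsilon(y)=\frac{u_i(e_i+\epsilon y)-u_i(e_i)}{\epsilon}.
$$
There is $L>0$ such that, on any fixed ball and for small $\epsilon$,
\begin{equation}\label{eq:scaled}
 \D v_i(0)=g_i,\qquad\|\D v_i(y)-\D v_i(y')\|\le\epsilon L\|y-y'\|.
\end{equation}
Put $M=L/(4c)$. The letter $C$ denotes constants independent of $\epsilon$.

\subsection{Radii determined by a Pareto optimum}

As in \cite{Uder13}, consider first the feasible allocations with $\|x-e\|_2\le\epsilon$. The proof below adapts Negishi's method of adjusting welfare weights \cite{Negi60}.

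\begin{theorem}\label{thm:free}
Assume $({\bf A}_1)$--$({\bf A}_3)$. Suppose that:

\noindent$(i)$ the $g_i$ are not all equal;

\noindent$(ii)$ some $p_0\in P$ satisfies $\ip{p_0}{b(g_i)}>0$ for every $i\in I$.

\noindent Then, for every sufficiently small $\epsilon>0$, there is a feasible allocation $x$, with $\|x-e\|_2=\epsilon$, that is Pareto optimal among the feasible allocations within distance $\epsilon$ of $e$ and is a Walrasian equilibrium allocation of $\E(\eta)$, where $\eta_i=\|x_i-e_i\|$.
\end{theorem}

\begin{proof}
Let $\Delta$ be the unit simplex of $\R^n$ and $\B_2$ the unit ball of $\X^n$. For $\mu\in\Delta$, put
$$
 W_\mu(y)=\sum_i\mu_iv_i(y_i)+\epsilon M\left(1-\|y\|_2^2\right).
$$
By Remark \ref{rem:concave}, $W_\mu$ has a unique maximizer $z(\mu)$ on $\{y\in\B_2:\sum_iy_i\in\Theta\}$. Every $y$ in this set satisfies
$$
 \tfrac{\epsilon L}4\|z(\mu)-y\|_2^2\le W_\mu(z(\mu))-W_\mu(y).
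$$
Since $W_\mu$ depends continuously on $\mu$, uniformly on $\B_2$, the mapping $z(\cdot)$ is norm continuous. Define
$$
 \Pi(\mu)=\left\{p\in P:\ W_\mu(y)-\ip p{\textstyle\sum_iy_i}\le W_\mu(z(\mu))\ \ \forall y\in\B_2\right\}.
$$
To see that this convex set is nonempty, consider the concave function
$$
 \phi(\xi)=\sup\{W_\mu(y):\ y\in\B_2,\ \textstyle\sum_iy_i-\xi\in\Theta\}.
$$
It is bounded on $\B$, so it has a supergradient $p$ at $0$. The inequalities $\phi(-\theta)\ge\phi(0)$, for $\theta\in\Theta$, and $W_\mu(y)\le\phi(\sum_iy_i)$ show that $p\in\Pi(\mu)$.

The choice $y=(-b(p),0,\dots,0)$ bounds $\Pi(\mu)$ uniformly in $\mu$. The choice $y=z(\mu)$, together with $p\in P$, gives $\ip p{\sum_iz_i(\mu)}=0$. By weak compactness, the correspondence
$$
 T(\mu)=\{(\ip p{z_i(\mu)})_{i\in I}:\ p\in\Pi(\mu)\}
$$
has a closed graph. Its values are nonempty, convex and contained in a fixed cube. Kakutani's theorem, applied to
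$(\mu,t)\mapsto\operatorname{argmin}_{\mu'\in\Delta}(\mu'\cdot t)\times T(\mu)$,
provides $\mu$, $z=z(\mu)$ and $p\in\Pi(\mu)$ such that the numbers $t_i=\ip p{z_i}$ satisfy
\begin{equation}\label{eq:negishi}
 \sum_it_i=0,\qquad \mu_i>0\ \Longrightarrow\ t_i=\min_jt_j\le0 .
\end{equation}

By $(i)$, the number $\delta=\min_{\mu'\in\Delta}\max_{i,j}\|\mu'_ig_i-\mu'_jg_j\|$ is positive. So the functional $(\mu_ig_i-p)_{i\in I}$ on $\X^n$ has norm at least $\delta/2$. The function $W_\mu(y)-\ip p{\sum_iy_i}$ differs from it by a $C\epsilon$-Lipschitz function, and is maximized on $\B_2$ at $z$. For small $\epsilon$, this forces $\|z\|_2=1$. The quadratic term in $W_\mu$ is nonnegative on $\B_2$ and vanishes at $z$. Hence
\begin{equation}\label{eq:lagr}
 \sum_i\left(\mu_iv_i(y_i)-\ip p{y_i}\right)\le\sum_i\left(\mu_iv_i(z_i)-\ip p{z_i}\right),
 \qquad\forall y\in\B_2 .
\end{equation}
Put $\gamma_i=\D v_i(z_i)$ and $f_i=\mu_i\gamma_i-p$. For small $\epsilon$ one has $f\neq0$, and the first-order condition for (\ref{eq:lagr}) reads
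\begin{equation}\label{eq:foc}
 z_i=\frac{\|f_i\|}{\|f\|_2}\,b(f_i).
\end{equation}
If $p=0$, then (\ref{eq:foc}), hypothesis $(ii)$ and the continuity of $b$ give $\ip{p_0}{\sum_iz_i}>0$ for small $\epsilon$, contrary to feasibility. Thus $p\ne0$, and (\ref{eq:foc}) shows that $\mu_i=0$ implies $t_i<0$. In view of (\ref{eq:negishi}), all $t_i$ vanish and all $\mu_i$ are positive.

Now (\ref{eq:lagr}) shows that $z$ maximizes $\sum_i\mu_iv_i(y_i)$ among the feasible trades in $\B_2$, so it is Pareto optimal. Finally, replace only $z_i$ by a vector $y$ with $\|y\|\le\|z_i\|$ and $\ip py\le0$. Then (\ref{eq:lagr}) gives $v_i(y)\le v_i(z_i)$, as required.
\end{proof}

\begin{remark}
(i) Regularity of $e$ in the sense of \cite{Uder13} means that the $g_i$ are not all parallel, so it implies hypothesis $(i)$. Hypothesis $(ii)$ replaces assumptions $({\bf A}_5)$ and $({\bf A}_6)$ of \cite[Theorem 4.1]{Uder13}. As stated in the preprint, the latter ranges over all subsets of a consumption set and cannot hold for singletons.

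(ii) Let $\X$ be a Hilbert space and $\Theta=\{0\}$. The relations $\sum_if_i=0$ and $\ip p{f_i}=0$ give $\sum_i\gamma_i/\ip{\hat p}{\gamma_i}=n\hat p$, where $\hat p=p/\|p\|$. By the inequality of arithmetic and geometric means, $\hat p$ maximizes the Nash product $\prod_i\ip q{\gamma_i}$ among unit vectors $q$ making every factor positive.
\end{remark}

\subsection{Prescribed radii}

From now on, $r_1,\dots,r_n>0$ are fixed and $\E_\epsilon=\E(\epsilon r_1,\dots,\epsilon r_n)$. Trades range over $\prod_ir_i\B$. The \emph{linearized economy} $\E_0$ has the same trades, with the linear utilities $g_i$. Smallness of $\epsilon$ alone no longer ensures existence.

\begin{example}
Let $n=2$, $\Theta=\{0\}$, $r_1>r_2$, and let $u_1$ be strictly convex. An affordable trade of norm less than $r_1$ is the midpoint of an affordable segment, so it is not optimal for consumer $1$. On the other hand, feasibility requires $\|z_1\|=\|z_2\|\le r_2$. Thus no $\E_\epsilon$ has a Walrasian equilibrium.
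\end{example}

\begin{definition}
Consumer $k$ is \emph{pivotal} if $g_k$ is the price of a Walrasian equilibrium of $\E_0$.
\end{definition}

Since the consumption sets are bounded, satiation has to be taken into account. The standard device is a slack in the budget constraints \cite{MasC92}. For $s\ge0$, put
$$
 K_i(p,s)=\{y\in r_i\B:\ \ip py\le sr_i\}.
$$
An \emph{equilibrium with slack} for utilities $w_i:r_i\B\to\R$ is a triple $(p,s,z)$ such that
$$
 p\in P,\qquad (p,s)\ne(0,0),\qquad\sum_iz_i\in\Theta,\qquad\ip p{\textstyle\sum_iz_i}=0,
$$
and each $z_i$ maximizes $w_i$ on $K_i(p,s)$. It is Walrasian when $s=0$. Consumer $i$ is \emph{satiated} if $z_i$ maximizes $w_i$ on all of $r_i\B$. The last assumption involves first-order data only.

\begin{itemize}
\item[$({\bf A}_4)$] No consumer is satiated at any equilibrium with slack of $\E_0$.
\end{itemize}

\begin{proposition}\label{pro:nonsat}
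Assumption $({\bf A}_4)$ holds, for all radii, in each of the following cases:

\noindent$(a)$ $g_i\in P$ and $\|g_i-g_j\|\le1/2$ for all $i,j$;

\noindent$(b)$ $\X=L^q$, with $1<q\le2$, $\Theta$ is $\{0\}$ or $-L^q_+$, and every $g_i$ is positive almost everywhere;

\noindent$(c)$ $\X$ is a Hilbert space, $g_i\in P$ and $\ip{g_i}{g_j}>0$ for all $i,j$.
\end{proposition}

\begin{proof}
Let $(p,s,z)$ be an equilibrium with slack of $\E_0$.

In case $(a)$, suppose that $k$ is satiated. Then $r_ib(g_k)\in K_i(p,s)$ for every $i$. Hence $\ip{g_i}{z_i}\ge r_i/2$, and so $\ip{g_k}{z_i}\ge0$. As $\ip{g_k}{z_k}=r_k$, one gets $\ip{g_k}{\sum_iz_i}>0$, contrary to $g_k\in P$.

In the other cases it suffices to prove that $\ip p{b(g_i)}>0$ for all $i$. Indeed, a satiated consumer then has $\ip p{z_i}>0$, any other has $\ip p{z_i}=sr_i\ge0$, and these numbers add up to $0$. Since $(p,s)\ne(0,0)$, Slater's condition holds for each consumer's problem, which gives multipliers $\lambda_i,\nu_i\ge0$.

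In case $(b)$, they satisfy $g_i=\lambda_ip+\nu_i|z_i|^{q-1}\operatorname{sgn}z_i$. So all $z_i$ are positive almost everywhere on $\{p\le0\}$. Since $\sum_iz_i\le0$, this set is null. Each $b(g_i)$ is positive, and the claim follows.

In case $(c)$, one has $g_i=\lambda_ip+\nu_iz_i$ and $b(g_i)=g_i$. If some $\nu_i$ vanishes, then $p$ is a positive multiple of $g_i$, which proves the claim. Otherwise, for every $j$,
$$
 0\ge\ip{g_j}{\textstyle\sum_iz_i}=\sum_i\frac{\ip{g_j}{g_i}}{\nu_i}-\ip p{g_j}\sum_i\frac{\lambda_i}{\nu_i},
$$
and this forces $\ip p{g_j}>0$.
\end{proof}

In all three cases, hypothesis $(ii)$ of Theorem \ref{thm:free} holds too, with $p_0=g_1$.

The next two lemmas concern convex economies. They use Bergstrom's price normalization \cite{Berg76} and Bewley's limiting argument \cite{Bewl72}. Proofs are included because prices may converge weakly to zero.

\begin{lemma}\label{lem:limit}
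Let $w_i$ be admissible, and let $w_i^\alpha\to w_i$ uniformly on $r_i\B$ along a net. Let $p^\alpha\in P$, $s^\alpha\ge0$ and $\|p^\alpha\|+s^\alpha=1$. Suppose that $z_i^\alpha$ maximizes $w_i^\alpha$ on $K_i(p^\alpha,s^\alpha)$, and that $(p^\alpha,s^\alpha,z^\alpha)\to(p,s,z)$ weakly. Then
\begin{equation}\label{eq:better}
 y\in r_i\B,\quad w_i(y)>w_i(z_i)\quad\Longrightarrow\quad\ip py>sr_i .
\end{equation}
Suppose moreover that $\ip{p^\alpha}{\sum_iz_i^\alpha}=0$ for all $\alpha$, and that $\sum_iz_i\in\Theta$. If $(p,s)\ne(0,0)$, then $(p,s,z)$ is an equilibrium with slack for $(w_i)$. Otherwise, $(0,1,z)$ is one.
\end{lemma}

\begin{proof}
Let $w_i(y)>w_i(z_i)$. Choose $\delta>0$ and $\tau\in(0,1)$ such that $w_i>w_i(z_i)+\delta$ at all points of $r_i\B$ within distance $2\tau r_i$ of $y$. One such point is
$$
 y^\alpha=(1-\tau)y-\tau r_ib(p^\alpha).
$$
By weak upper semicontinuity, $\limsup w_i^\alpha(z_i^\alpha)\le w_i(z_i)$. So eventually $y^\alpha$ is strictly preferred to $z_i^\alpha$, and is not affordable. This means that
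$$
 (1-\tau)\ip{p^\alpha}y>s^\alpha r_i+\tau r_i(1-s^\alpha)=(1-\tau)s^\alpha r_i+\tau r_i .
$$
Passing to the limit proves (\ref{eq:better}).

For the second part, pass to a subnet along which the limits $t_i=\lim\ip{p^\alpha}{z_i^\alpha}$ exist. They satisfy $t_i\le sr_i$ and $\sum_it_i=0$. If $z_i$ is not the maximizer of $w_i$, it is a limit of strictly better points, so (\ref{eq:better}) gives $\ip p{z_i}\ge sr_i\ge t_i$. If it is the maximizer, then $\|z_i\|=r_i$, so $z_i^\alpha\to z_i$ in norm and $\ip p{z_i}=t_i$.

Since $p\in P$, one has $\sum_i\ip p{z_i}\le0$. Therefore $\ip p{z_i}=t_i$ for all $i$. Together with (\ref{eq:better}), this proves the assertion when $(p,s)\ne(0,0)$. In the remaining case, (\ref{eq:better}) says that all consumers are satiated.
\end{proof}

\begin{lemma}\label{lem:exist}
Every family of admissible utilities has an equilibrium with slack.
\end{lemma}

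\begin{proof}
Let $V\subseteq\X^*$ be a finite-dimensional subspace, and put $Q=\{p\in P\cap V:\|p\|\le1\}$. For $p\in Q$, consider the sums $\sum_iz_i$, where $z_i$ maximizes $w_i$ on $K_i(p,1-\|p\|)$. Regarded as functionals on $V$, they form a set $Z(p)\subseteq V^*$. These sets are nonempty, convex and uniformly bounded. By weak compactness and (\ref{eq:better}), $Z$ has a closed graph.

Apply Kakutani's theorem to $(p,\xi)\mapsto\operatorname{argmax}_{q\in Q}\ip q\xi\times Z(p)$. It gives $p^V\in Q$ and optimal trades $z^V_i$ with
$$
 \ip q{\textstyle\sum_iz_i^V}\le\ip{p^V}{\textstyle\sum_iz_i^V},\qquad\forall q\in Q.
$$
The right side is nonnegative. If it were positive, then $\|p^V\|=1$ and the slack would vanish, contradicting the budget constraints. So it is zero, and $\ip q{\sum_iz_i^V}\le0$ for all $q\in P\cap V$.

Order the subspaces $V$ by inclusion, and take a weakly convergent subnet of $(p^V,1-\|p^V\|,z^V)$. By the bipolar theorem, the limit trade is feasible. Lemma \ref{lem:limit} concludes the proof.
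\end{proof}

\begin{theorem}\label{thm:fixed}
Assume $({\bf A}_1)$--$({\bf A}_4)$. Suppose that the utility of each pivotal consumer, if there is any, is quasi-concave on a ball around her endowment. Then $\E_\epsilon$ has a Walrasian equilibrium for every sufficiently small $\epsilon>0$.
\end{theorem}

\begin{proof}
Put $w_i^\epsilon=v_i^\epsilon$ if $i$ is pivotal. Otherwise, put
$$
 w_i^\epsilon(y)=v_i^\epsilon(y)+\epsilon M\left(r_i^2-\|y\|^2\right).
$$
On $r_i\B$, the function $w_i^\epsilon-g_i$ is $C\epsilon$-Lipschitz and tends uniformly to $0$. By Remark \ref{rem:concave} and Example \ref{ex:adm}, all $w_i^\epsilon$ are admissible for small $\epsilon$. Let $(p^\epsilon,s^\epsilon,z^\epsilon)$ be an equilibrium with slack for them, normalized by $\|p^\epsilon\|+s^\epsilon=1$.

Suppose that some consumer $k$ is satiated along a sequence $\epsilon\to0$. Then $\ip{g_k}{z_k^\epsilon}\to r_k$. Taking weak limits in Lemma \ref{lem:limit} gives an equilibrium with slack of $\E_0$ at which $k$ is satiated, contrary to $({\bf A}_4)$. So, for small $\epsilon$, nobody is satiated, and by admissibility every budget constraint binds. Adding the constraints yields $s^\epsilon=0$, and hence $\|p^\epsilon\|=1$.

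Suppose next that $\|z_k^\epsilon\|<r_k$ along a sequence $\epsilon\to0$. If $\ip{p^\epsilon}y\le0$, then $z_k^\epsilon+ty$ is affordable for small $t>0$, so optimality gives $\ip{g_k}y\le C\epsilon\|y\|$. By duality,
$$
 \dist(g_k,\R_+p^\epsilon)=\sup\{\ip{g_k}y:\ y\in\B,\ \ip{p^\epsilon}y\le0\}\le C\epsilon .
$$
Both $g_k$ and $p^\epsilon$ have norm $1$, so $\|p^\epsilon-g_k\|\le2C\epsilon$. By Lemma \ref{lem:limit}, $g_k$ is a Walrasian price of $\E_0$. That is, $k$ is pivotal.

Consequently, for small $\epsilon$, every nonpivotal consumer has $\|z_i^\epsilon\|=r_i$. For such a consumer and every $y\in K_i(p^\epsilon,0)$,
$$
 v_i^\epsilon(y)\le w_i^\epsilon(y)\le w_i^\epsilon(z_i^\epsilon)=v_i^\epsilon(z_i^\epsilon).
$$
The utilities of the pivotal consumers were not changed. Thus $(p^\epsilon,z^\epsilon)$ is a Walrasian equilibrium of $\E_\epsilon$.
\end{proof}


\section{The equilibrium price}\label{sec:4}

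In this section $\Theta=\{0\}$, equilibria are Walrasian, and prices differing by a positive factor are identified. In the first two subsections, $\X=\X^*$ is a Hilbert space and prices have norm $1$.

\subsection{Linear economies and spherical medians}

Let $d(f,p)=\arccos\ip fp$ be the distance on the unit sphere. For unit vectors $f\ne\pm p$,
$$
 \zeta(f,p)=\frac{f-\ip fp\,p}{\sin d(f,p)}.
$$
This is minus the spherical gradient of $d(f,\cdot)$ at $p$. So the demand of a nonsatiated linear consumer is the direction of steepest descent of a distance function.

\begin{lemma}\label{lem:mono}
Let $f,p,q$ be unit vectors with $p\ne\pm q$, $\ip fp\ge0$ and $\ip fq\ge0$. Let $z$ and $y$ maximize $f$ on $\B$ subject to $\ip pz\le0$ and to $\ip qy\le0$, respectively. Then
$$
 \sigma:=\ip qz+\ip py\ge0 .
$$
If $\sigma=0$, then either $f$ and $z$ lie in $E=\operatorname{span}\{p,q\}$, or $z=f\in E^\perp$.
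\end{lemma}

\begin{proof}
Put $a=d(f,p)$, $a'=d(f,q)$ and $\varphi=d(p,q)$. If $f\notin\{p,q\}$, Remark \ref{rem:demand} gives
\begin{equation}\label{eq:identity}
\begin{split}
 \sigma&=\frac{\cos a'-\cos a\cos\varphi}{\sin a}+\frac{\cos a-\cos a'\cos\varphi}{\sin a'}\\
 &=(\cot a+\cot a')\left(\cos(a-a')-\cos\varphi\right).
\end{split}
\end{equation}
The first factor is nonnegative, and vanishes only if $f\in E^\perp$, in which case $z=f$. The second is nonnegative by the triangle inequality, and vanishes only if $f\in E$, in which case $z=\zeta(f,p)\in E$.

If $f=p$, then $\ip py=\sin\varphi$ and $z\perp p$. Hence $\ip qz\ge-\sin\varphi$, with equality only for $z=-\zeta(q,p)\in E$. If $f=q$, the inequality follows by symmetry, and $z=\zeta(q,p)\in E$.
\end{proof}

\begin{proposition}\label{pro:unique}
If the $g_i$ span a space of dimension at least $3$, and $0$ is not in their convex hull, then $\E_0$ has at most one equilibrium price.
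\end{proposition}

\begin{proof}
Let $(p,z)$ and $(q,y)$ be equilibria with $p\ne q$. All budget constraints bind, so $\ip{g_i}p\ge0$ and $\ip{g_i}q\ge0$ by Remark \ref{rem:demand}. If $q=-p$, then $z_i=r_ig_i$ for all $i$, and $\sum_ir_ig_i=0$, which is excluded.

Otherwise Lemma \ref{lem:mono} applies. The nonnegative numbers $\ip q{z_i}+\ip p{y_i}$ add up to $0$, so all of them vanish. Thus every $g_i$ lies in $E$ or in $E^\perp$. Projecting $\sum_iz_i=0$ on $E^\perp$ gives $\sum_{g_i\in E^\perp}r_ig_i=0$. This sum must be empty, so all $g_i$ lie in the plane $E$, a contradiction.
\end{proof}

The next results use the following condition, which is stable under small perturbations of the $g_i$.

\begin{itemize}
\item[$({\bf H})$] The unit vectors $g_i$ are pairwise distinct, span a space of dimension at least $3$, and satisfy $\ip{g_i}{g_j}>0$ for all $i,j$.
\end{itemize}

The last requirement is automatic for strictly positive marginal utilities in $\R^\ell$ or in $L^2$. The argument locating the median in the next proof is of a classical kind (compare \cite{AKL79}).

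\begin{proposition}\label{pro:median}
Under $({\bf H})$, the function
$$
 F(p)=\sum_ir_i\,d(g_i,p)
$$
has a unique minimizer $m=m(g)$ on the unit sphere. The economy $\E_0$ has exactly one equilibrium, and its price is $m$. Consumer $k$ is pivotal iff $m=g_k$, and this happens iff
\begin{equation}\label{eq:pivot}
 \Big\|\sum_{i\ne k}r_i\,\zeta(g_i,g_k)\Big\|\le r_k .
\end{equation}
Moreover, $m(g)$ and the equilibrium trade $z(g)$ are locally Lipschitz functions of $g=(g_i)$.
\end{proposition}

\begin{proof}
Let $G$ be the convex cone generated by the $g_i$. Take a unit vector $p\notin G$, and let $p'$ be its projection on $G$. Then $\|p'\|<1$ and $\ip{p'}{g_i}\ge\ip p{g_i}$. If $p'\ne0$, the vector $p'/\|p'\|$ is strictly closer than $p$ to every $g_i$. If $p'=0$, so is $g_1$. Since the unit vectors of $G$ form a compact set, $F$ has minimizers, and all of them lie in $G$.

Let $m$ be a minimizer, so that $\ip m{g_i}>0$ for all $i$. Put
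$$
 J=\{i:g_i\ne m\},\qquad\zeta_i=\zeta(g_i,m),\qquad R=\sum_{i\in J}r_i\zeta_i .
$$
The derivative of $F$ at $m$ in a unit direction $h\perp m$ is $\sum_{i\notin J}r_i-\ip Rh$, and it is nonnegative. Hence $R=0$ if $J=I$, while $\|R\|\le r_k$ if $m=g_k$. The trades $z_i=r_i\zeta_i$, for $i\in J$, completed in the second case by $z_k=-R$, form the only equilibrium with price $m$.

By Proposition \ref{pro:unique}, there is no other equilibrium price, and therefore no other minimizer. By Remark \ref{rem:demand}, inequality (\ref{eq:pivot}) says exactly that $g_k$ is an equilibrium price.

It remains to prove Lipschitz dependence. Let $\gamma=(\gamma_i)$ be a family of unit vectors tending to $g$. By acuteness, $m(\gamma)$ is a combination of the $\gamma_i$ with coefficients in $[0,1]$. So every sequence of such medians has a norm convergent subsequence, whose limit minimizes $F$. Thus $m(\gamma)\to m$.

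By the dimension hypothesis, two of the vectors $\zeta_i$, $i\in J$, are not parallel. So there is $\delta>0$ such that every unit vector $h$ satisfies $|\ip{\zeta_i}h|\le1-2\delta$ for some $i\in J$. Let $\gamma$ be close to $g$, let $p\ne q$ be close to $m$, and take $h=(q-p)/\|q-p\|$. For the corresponding $i$, integration along the arc from $p$ to $q$ gives
$$
 |d(\gamma_i,p)-d(\gamma_i,q)|\le(1-\delta)\,d(p,q).
$$
The first factor in (\ref{eq:identity}) stays bounded away from $0$. Hence, for a constant $c_1>0$,
\begin{equation}\label{eq:strong}
 \sum_{i\in J}r_i\big(\ip q{\zeta(\gamma_i,p)}+\ip p{\zeta(\gamma_i,q)}\big)\ge c_1\|p-q\|^2 .
\end{equation}

Now let $\gamma,\gamma'$ be close to $g$, with equilibria $(p,z)$ and $(q,z')$. If $m=g_k$, assume for the moment that $\gamma_k=\gamma_k'$. Put $y_i=r_i\zeta(\gamma_i,q)$ for $i\in J$, and $y_k=z_k'$ if $m=g_k$. These are optimal trades at the price $q$ for the utilities $\gamma_i$. They satisfy $y_i-z_i'\perp q$ and $\|y_i-z_i'\|\le C\|\gamma_i-\gamma_i'\|$. Using (\ref{eq:strong}), Lemma \ref{lem:mono} for consumer $k$, and $\sum_iz_i=\sum_iz_i'=0$, one finds
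$$
 c_1\|p-q\|^2\le\sum_{i\in I}\big(\ip q{z_i}+\ip p{y_i}\big)
 =\ip{p-q}{\textstyle\sum_i(y_i-z_i')} .
$$
So $\|p-q\|\le C\|\gamma-\gamma'\|_2$. The same bound follows for the trades: for $i\in J$ by smoothness of $\zeta$, and for $k$ by market clearing.

If $\gamma_k\ne\gamma_k'$, first apply to $\gamma'$ the plane rotation $U$ taking $\gamma_k'$ to $\gamma_k$. It maps equilibria to equilibria and satisfies $\|U-{\rm Id}\|=\|\gamma_k-\gamma_k'\|$. This reduces the estimate to the case just treated.
\end{proof}

\subsection{Nonconvex economies}

\begin{theorem}\label{thm:median}
Let $\X$ be a Hilbert space and $\Theta=\{0\}$. Let $(g_i)$ satisfy $({\bf H})$, and let $m$ be their spherical median with weights $r_i$. For any $\CII$ utilities with $\D u_i(e_i)=g_i$, and every sufficiently small $\epsilon>0$:

\noindent$(i)$ $\E_\epsilon$ has at most one equilibrium $(p^\epsilon,z^\epsilon)$, and it satisfies
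$$
 \|p^\epsilon-m\|+\|z^\epsilon-z(g)\|_2\le C\epsilon;
$$
\noindent$(ii)$ the equilibrium exists if $m\notin\{g_1,\dots,g_n\}$, and also if $m=g_k$ and $u_k$ is quasi-concave near $e_k$.

\noindent Conversely, if $m=g_k$ for some $k$, there are $\CII$ utilities with $\D u_i(e_i)=g_i$ such that $\E_\epsilon$ has no equilibrium for any sufficiently small $\epsilon>0$.
\end{theorem}

\begin{proof}
For a trade $y$, put $\gamma_i(y)=\D v_i(y_i)/\|\D v_i(y_i)\|$. By (\ref{eq:scaled}), the mapping $y\mapsto\gamma(y)$ is $C\epsilon$-Lipschitz, and $\gamma(0)=g$. Let $(p,y)$ be an equilibrium of $\E_\epsilon$. Budget sets are convex, so $y_i$ also maximizes the linear functional $\gamma_i(y)$ on $K_i(p,0)$. Hence
$$
 p=m(\gamma(y)),\qquad y=z(\gamma(y)).
$$
By Proposition \ref{pro:median}, both right sides are $C\epsilon$-Lipschitz in $y$. For small $\epsilon$, the second equation therefore has at most one solution, and $(i)$ follows.

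Assertion $(ii)$ follows from Theorem \ref{thm:fixed} and Propositions \ref{pro:nonsat}$(c)$ and \ref{pro:median}.

For the converse, let $m=g_k$, and keep the notation $\zeta_i$ and $R$ of the preceding proof. The first step is to choose vectors $a_i$, with $a_k=0$, such that the vectors $f_i=g_i+\epsilon r_ia_i$ satisfy
\begin{equation}\label{eq:strict}
 \Big\|\sum_{i\ne k}r_i\,\zeta(f_i,g_k)\Big\|<r_k\qquad\text{for all small }\epsilon>0 .
\end{equation}
If $\|R\|<r_k$, take all $a_i=0$. If $\|R\|=r_k$, pick $j\ne k$ with $\zeta_j$ not parallel to $R$. Take $a_j=-R$, and $a_i=0$ for $i\ne j$. Since $R\perp g_k$, the square of the left side of (\ref{eq:strict}) is
$$
 r_k^2-\frac{2\epsilon r_j^2}{\sin d(g_j,g_k)}\left(\|R\|^2-\ip R{\zeta_j}^2\right)+O(\epsilon^2),
$$
and (\ref{eq:strict}) holds. By Proposition \ref{pro:median}, the economy with linear utilities $f_i$ then has a single equilibrium, at which $\|z_k\|<r_k$.

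Now define
$$
 u_i(e_i+y)=\ip{g_i}y+\|y\|\ip{a_i}y+N\|y\|^2 .
$$
The middle term is $\CII$ and has zero derivative at the origin. So $\D u_i(e_i)=g_i$, and all $u_i$ are strictly convex for large $N$. At an equilibrium $(p,z)$ of $\E_\epsilon$, strict convexity forces $\|z_i\|=r_i$ for all $i$.

On the sphere of radius $r_i$, the function $v_i$ differs from $f_i$ by a constant. Moreover, $f_i$ attains its maximum over $K_i(p,0)$ at a point of that sphere. Thus $(p,z)$ is an equilibrium for the linear utilities $f_i$, with $\|z_k\|=r_k$. This is a contradiction.
\end{proof}

\begin{example}
For three consumers with equal radii, (\ref{eq:pivot}) says that the spherical triangle $g_1g_2g_3$ has an angle of at least $120^\circ$ at $g_k$. So, under $({\bf H})$, small localizations have an equilibrium for all $\CII$ utilities with these derivatives iff every angle of the triangle is less than $120^\circ$. The price then tends to the Fermat--Torricelli point of the triangle.
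\end{example}

\subsection{A characterization of Hilbert spaces}

The existence theorems of Section \ref{sec:3} hold in every space satisfying (\ref{eq:growth}). Uniqueness behaves differently.

\begin{theorem}\label{thm:char}
Let $\X$ satisfy (\ref{eq:growth}), with $\dim\X\ge3$. The following are equivalent:

\noindent$(i)$ the norm of $\X$ is induced by an inner product;

\noindent$(ii)$ every localized economy with three consumers, linearly independent linear utilities, arbitrary positive radii and $\Theta=\{0\}$ has at most one equilibrium price, up to a positive factor.
\end{theorem}

\begin{proof}
Proposition \ref{pro:unique} shows that $(i)$ implies $(ii)$. Assume $(ii)$. In this proof, utilities and prices are not normalized.

\emph{Step 1: the norm is smooth.} Otherwise, some unit vector $x$ has two norming functionals $f+h$ and $f-h$, with $h\ne0$. Then $\ip hx=0$, and $f+th$ is a norming functional of $x$ for $|t|\le1$. Choose $p$ independent of $h$, with $\ip px=0$. Consider the independent utilities
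$$
 g_1=f+p,\qquad g_2=f+\tfrac12h+p,\qquad g_3=-f+p,
$$
with radii $1,1,2$. For $|t|\le1/2$, put $p_t=p+th$. Then $g_1-p_t$ and $g_2-p_t$ are norming functionals of $x$, and $g_3-p_t$ is one of $-x$. So $(x,x,-2x)$ is an equilibrium trade at every price $p_t$, contrary to $(ii)$.

\emph{Step 2: an inequality.} Let $p,q,g\in\X^*$ be linearly independent, and suppose that
\begin{equation}\label{eq:positive}
 \ip p{b(q)}>0,\quad\ip q{b(p)}>0,\quad\ip p{b(g)}>0,\quad\ip q{b(g)}>0 .
\end{equation}
It will be shown that
\begin{equation}\label{eq:warp}
 \frac{\ip q{\zeta(g,p)}}{\rho(q,p)}+\frac{\ip p{\zeta(g,q)}}{\rho(p,q)}\ge0 .
\end{equation}
Call the two terms $A$ and $A'$. If the inequality fails, choose $a$ with $A<a<-A'$. Give three consumers the utilities $p,q,g$ and the radii $r_1=1+ta$, $r_2=1$, $r_3=t$.

By Remark \ref{rem:demand}, the norming functional of $\zeta(q,p)$ agrees with $q/\rho(q,p)$ on $\ker p$. The same holds with $p$ and $q$ exchanged. By smoothness, for small $t>0$,
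\begin{align*}
 \|r_2\zeta(q,p)+r_3\zeta(g,p)\|&=1+tA+o(t)<r_1,\\
 \|r_1\zeta(p,q)+r_3\zeta(g,q)\|&=1+t(a+A')+o(t)<r_2 .
\end{align*}
By (\ref{eq:positive}), the first vector is the total demand of consumers $2$ and $3$ at the price $p$. At that price every point of $r_1\B\cap\ker p$ is optimal for consumer $1$, so she can clear the market. Likewise, consumer $2$ clears the market at the price $q$. This contradicts $(ii)$.

\emph{Step 3: a dense family of planes.} Fix a three-dimensional subspace $V\subseteq\X^*$. The derivative of the norm of $V$ is $\beta(f)=b(f)|_V$. This mapping is locally Lipschitz on $V\setminus\{0\}$ and positively homogeneous of degree $0$. Its range is the whole unit sphere of $V^*$, because each point of that sphere is a subgradient of the norm at some $f\ne0$.

Restrict $\beta$ to a Euclidean sphere of $V$, and consider the points where it is not differentiable or has rank less than $2$. By Rademacher's theorem and the area formula \cite{EvGa92}, their image has two-dimensional Hausdorff measure zero. Call $f$ \emph{good} if $\D\beta(f)$ exists and has rank $2$. The vectors $\beta(f)$, with $f$ good, are thus dense in the unit sphere of $V^*$. So the corresponding planes
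$$
 E_f=\{p\in V:\ \ip p{b(f)}=0\}
$$
are dense among the planes of $V$.

\emph{Step 4: these planes are Euclidean.} Fix a good $f$, and let $H$ be the second derivative of the norm of $V$ at $f$. It is a symmetric positive semidefinite form of rank $2$, with $H(f,\cdot)=0$. Since $f\notin E_f$, it is an inner product on $E_f$.

Let $p,q\in E_f$ be $H$-unit vectors forming an $H$-angle $\varphi>0$. The first two inequalities in (\ref{eq:positive}) hold whenever $\varphi\le\varphi_0$, where $\varphi_0>0$ does not depend on $p$ and $q$. Take $y\in E_f$ with $H(p,y)>0$ and $H(q,y)>0$, and put $g=f+\tau y$. Then $p,q,g$ are independent. The last two inequalities in (\ref{eq:positive}) hold for small $\tau>0$, because $\ip p{b(g)}=\tau H(p,y)+o(\tau)$, and similarly for $q$. Furthermore,
$$
 \ip p{b(g-\lambda p)}=\tau H(p,y)-\lambda+o(\tau+|\lambda|).
$$
By the intermediate value theorem, this expression vanishes at some $\lambda=\tau H(p,y)+o(\tau)$. Remark \ref{rem:demand} then gives
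$$
 \ip q{\zeta(g,p)}=\tau\big(H(q,y)-H(p,y)\cos\varphi\big)+o(\tau),
$$
and the same formula holds with $p$ and $q$ exchanged. Insert both in (\ref{eq:warp}), divide by $\tau$, and let $\tau\to0$. Then let $(H(p,y),H(q,y))\to(1,0)$. The result is
\begin{equation}\label{eq:rho}
 \rho(q,p)\ge\rho(p,q)\cos\varphi .
\end{equation}

In $H$-orthonormal coordinates on $E_f$, write $p_\theta=(\cos\theta,\sin\theta)$. Let $\nu(\theta)$ be the norm of the functional $\det(p_\theta,\cdot)$ on $(E_f,\|\cdot\|)$. Its kernel is $\R p_\theta$, so
$$
 \rho(p_{\theta'},p_\theta)=|\sin(\theta'-\theta)|/\nu(\theta).
$$
Hence (\ref{eq:rho}) becomes $\nu(\theta')\ge\nu(\theta)\cos(\theta'-\theta)$, for $|\theta'-\theta|\le\varphi_0$. Exchanging $\theta$ and $\theta'$, one obtains
$$
 |\log\nu(\theta')-\log\nu(\theta)|=O\left(|\theta'-\theta|^2\right).
$$
So $\nu$ is constant. The norm of $E_f^*$ is therefore Euclidean, and so is that of $E_f$.

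By density, the parallelogram law holds in every plane of $V$. As $V$ is arbitrary, it holds in $\X^*$. Thus $\X^*$ is a Hilbert space, and so is $\X$.
\end{proof}

In particular, each space $L^q$ of dimension at least $3$, with $1<q<2$, carries a localized economy with three linearly independent linear utilities and more than one equilibrium price. Since the utilities are linear, the multiplicity persists for every $\epsilon$.

The results separate two effects of localization. The quadratic growth of the modulus compensates for the nonconvexity of every consumer who trades up to her limit, and for small $\epsilon$ only a pivotal consumer can fail to do so. The inner product is what makes the price unique, and identifies its limit as a median.


\begin{thebibliography}{99}

\bibitem{AKL79} A.A. Aly, D.C. Kay and D.W. Litwhiler, \emph{Location dominance on spherical surfaces}, Oper. Res. 27 (1979).

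\bibitem{Auma66} R.J. Aumann, \emph{Existence of competitive equilibria in markets with a continuum of traders}, Econometrica 34 (1966).

\bibitem{BCL94} K. Ball, E.A. Carlen and E.H. Lieb, \emph{Sharp uniform convexity and smoothness inequalities for trace norms}, Invent. Math. 115 (1994).

\bibitem{BBPP12} I. Banakh, T. Banakh, A. Plichko and A. Prykarpatsky, \emph{On local convexity of nonlinear mappings between Banach spaces}, arXiv:1205.3412.

\bibitem{Berg76} T.C. Bergstrom, \emph{How to discard ``free disposability'' -- at no cost}, J. Math. Econom. 3 (1976).

\bibitem{Bewl72} T.F. Bewley, \emph{Existence of equilibria in economies with infinitely many commodities}, J. Econom. Theory 4 (1972).

\bibitem{BoNg10} J.-M. Bonnisseau and O. Nguenamadji, \emph{On the uniqueness of local equilibria}, J. Math. Econom. 46 (2010).

\bibitem{BoNg13} J.-M. Bonnisseau and O. Nguenamadji, \emph{Discrete Walrasian exchange process}, Econom. Theory 52 (2013).

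\bibitem{Bott94} J.-M. Bottazzi, \emph{Accessibility of Pareto optima by Walrasian exchange processes}, J. Math. Econom. 23 (1994).

\bibitem{ChCo90} P. Champsaur and B. Cornet, \emph{Walrasian exchange processes}, in: Economic Decision-Making: Games, Econometrics and Optimisation, North-Holland, 1990.

\bibitem{ChDu18} H. Chung and J. Duggan, \emph{Directional equilibria}, J. Theoret. Politics 30 (2018).

\bibitem{DrWe78} Z. Drezner and G.O. Wesolowsky, \emph{Facility location on a sphere}, J. Oper. Res. Soc. 29 (1978).

\bibitem{Duri94} R. Durier, \emph{The Fermat--Weber problem and inner-product spaces}, J. Approx. Theory 78 (1994).

\bibitem{EvGa92} L.C. Evans and R.F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{GKGMM19} N. Garg, V. Kamble, A. Goel, D. Marn and K. Munagala, \emph{Iterative local voting for collective decision-making in continuous spaces}, J. Artificial Intelligence Res. 64 (2019).

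\bibitem{MaFl94} C.D. Maranas and C.A. Floudas, \emph{Global minimum potential energy conformations of small molecules}, J. Global Optim. 4 (1994).

\bibitem{MasC92} A. Mas-Colell, \emph{Equilibrium theory with possibly satiated preferences}, in: Equilibrium and Dynamics: Essays in Honour of David Gale, Macmillan, 1992.

\bibitem{Negi60} T. Negishi, \emph{Welfare economics and existence of an equilibrium for a competitive economy}, Metroeconomica 12 (1960).

\bibitem{Poly01} B.T. Polyak, \emph{Convexity of nonlinear image of a small ball with applications to optimization}, Set-Valued Anal. 9 (2001).

\bibitem{Star69} R.M. Starr, \emph{Quasi-equilibria in markets with non-convex preferences}, Econometrica 37 (1969).

\bibitem{Uder13a} A. Uderzo, \emph{On the Polyak convexity principle and its application to variational analysis}, arXiv:1303.7443.

\bibitem{Uder13} A. Uderzo, \emph{Localizing vector optimization problems with application to welfare economics}, arXiv preprint, June 2013.

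\bibitem{Uder17} A. Uderzo, \emph{An extension of the Polyak convexity principle with application to nonconvex optimization}, arXiv:1710.03625.

\end{thebibliography}

\end{document}
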